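# The Price of Redundancy in Interactive Search with a Scale-Free Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparison-based search, an algorithm locates a target in $[0,1]^d$ by asking which of two points lies nearer to it. Chumbalov, Klein, Maystre and Grossglauser showed that exponential convergence is possible under their scale-free $\gamma$-CKL oracle. We determine how far the exponent can be pushed. For a uniform target and every finite $\gamma$, no algorithm brings the expected distance below $2^{-n/(d+1)-O(\sqrt n)}$ with $n$ queries. A backtracking algorithm approaches the exponent $1/(d+1)$ as $\gamma\to\infty$, whereas noiseless answers give $1/d$.

The bound follows from an inequality showing that a small expected error requires partly predictable answers. It also implies that algorithms whose answers are always equiprobable under the posterior have optimal expected error $e^{-\Theta(\sqrt n)}$. Finally, we analyze the continuous version of the heuristic $\gamma$-CKLSearch. For $\gamma\le4$ it does not converge exponentially. If also $d\ge3$, its mean squared error is not $o(1/n)$, so it does not beat the rate of a non-adaptive design.

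## 1 Introduction

A user who cannot describe the item she wants can often say which of two examples resembles it more. An interactive search system turns a sequence of such judgments into an estimate of the item's position in a feature space. How quickly it can do so depends on the mistakes that the user makes.

Chumbalov et al. [1] model these mistakes with the $\gamma$-CKL oracle, which extends the CKL model of [2]. The oracle sees only the ratio of the distances from the target to the two query points, and it becomes more reliable as $\gamma$ grows. When every point of a cube is a possible target, they give a backtracking algorithm that zooms in at an exponential rate, with an unspecified exponent. Their user study relies on a different, Bayesian algorithm, $\gamma$-CKLSearch, for which they prove no rate.

One might hope to approach the speed of noiseless bisection by taking $\gamma$ large and making every answer as informative as possible. Scale invariance itself prevents this. Once an algorithm has zoomed in, a distant target is almost equidistant from the two query points, so it answers like a fair coin. But the answers to maximally informative queries also look like fair coins. Such queries cannot reveal that the algorithm has zoomed in on the wrong place.

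We make this quantitative through the *redundancy* of the answers, which is the amount by which their entropy falls short of $n$ bits. Up to a term of order $\sqrt{\gamma n}$, each halving of the expected distance requires one bit of redundancy, on top of $d$ bits of information. This has four consequences.

- The supremum of the convergence exponent, over all algorithms and all finite $\gamma$, is exactly $1/(d+1)$. For the $p$-th moment of the distance it is $p/(d+p)$.
- Algorithms that always ask equiprobable queries cannot converge exponentially in expectation. Algorithms that maximize the total information have an exponent that tends to zero as the oracle improves.
- In the limit of high confidence and then high precision, one bit of confidence costs exactly one query, for every $\gamma$ and $d$.
- The continuous version of $\gamma$-CKLSearch does not improve on the parametric rate, for a range of parameters that includes those of the user study in [1].

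**Related work.** The closest lower bound we know is due to Canal et al. [3]. They show that the mean squared error of any pairwise search is at least $d\,2^{-2n/d}/(2\pi e)$. This bound ignores the noise, and they suggest that a noise penalty is missing from their lower bounds. For the $\gamma$-CKL oracle we replace the exponent $2/d$ by $2/(d+2)$, the best value that holds for all $\gamma$.

Lim and Auer [4] studied the same power-law choice rule on finite databases. They used the near indifference of a distant target to limit the benefit of displaying many items at once.

Equiprobable queries underlie probabilistic bisection [5] and one of the strategies in [3]. Under a constant error probability, probabilistic bisection has exponentially small expected error [6]. Our results show that this fails under scale-free noise.

Trade-offs between rate and reliability are classical in communication with feedback [7], and they also arise in search with measurement-dependent noise [8]. Our upper bounds borrow the backtracking walk of [1, 9] and the confirm-or-restart scheme of [10].

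Section 2 sets up the model and states the redundancy inequality. Section 3 derives the limits that follow from it, with matching algorithms. Section 4 treats $\gamma$-CKLSearch. Complete proofs are in the Appendix.

## 2 Model

The target $x$ lies in $\Omega=[0,1]^d$. A query is a pair $(a,b)$ of distinct points of $\mathbb R^d$. The answer is $Y=+1$ if the oracle picks $a$ and $Y=-1$ otherwise. For $0<\gamma<\infty$,

$$
\mathbf P_x[Y=1]=\frac{\|x-b\|^\gamma}{\|x-a\|^\gamma+\|x-b\|^\gamma}=\frac{1+g(x)}2,
\qquad g=\tanh\frac{\gamma\ell}2,\qquad \ell(x)=\log\frac{\|x-b\|}{\|x-a\|}.
$$

Each answer uses fresh randomness. An algorithm knows $d$, $\gamma$ and $n$, and may use a random seed $\omega$. It asks $n$ adaptive queries and returns an estimate $\hat X$. We always project estimates onto $\Omega$, which can only reduce the error. For a target $X$ uniform on $\Omega$ and $p>0$, we write

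$$\mathcal E_p(n)=\mathbf E\|\hat X-X\|^p .$$

Lower bounds on $\mathcal E_p(n)$ therefore also hold for the worst target. Logarithms are natural unless a base is shown. The positive constants $c,C$ may depend on the fixed parameters, but not on $n$. When they carry subscripts, they depend only on those.

Let $\mathcal F_i$ be generated by $\omega,Y_1,\dots,Y_i$, and let $g_i,\ell_i$ belong to the $i$-th query. The posterior density is $\pi_n=L_n/M_n$, where

$$L_n(x)=\prod_{i\le n}\bigl(1+Y_ig_i(x)\bigr),\qquad M_n=\int_\Omega L_n .$$

The *bias* of the $i$-th query is $\beta_i=\mathbf E[Y_i\mid\mathcal F_{i-1}]$, so $M_i=M_{i-1}(1+Y_i\beta_i)$. The *information* and the *redundancy* of the answers are

$$I_n=I(X;Y_{1:n}\mid\omega)=\mathbf E\log\pi_n(X),\qquad R_n=n\log2-H(Y_{1:n}\mid\omega)=\mathbf E\log M_n .$$

Mutual information is at most entropy, and $\log(1+y)\le y$. Hence

$$I_n+R_n\le n\log 2,\qquad 0\le R_n\le\sum_{i\le n}\mathbf E\beta_i^2. \tag{1}$$

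A small error requires information. The usual entropy argument, as in [3], gives

$$I_n\ge\frac dp\log\frac1{\mathcal E_p(n)}-C_{d,p}. \tag{2}$$

Under a scale-free oracle it also requires redundancy. For a fixed query, let

$$J(x,x')=\mathbf E_x\log\bigl(1+Yg(x')\bigr),\qquad J^-=\max(-J,0).$$

Thus $J^-(x,x')$ measures how much worse than a fair coin the candidate $x'$ explains the answer of the true target $x$. The next lemma says that one query has a bounded amount of such evidence to distribute over all scales.

**Lemma 2.1.** *For every query, every $x$ and every vector $w\neq0$,*

$$\int_0^\infty J^-(x,x+tw)\,\frac{dt}t\le\frac{2\pi^2}3\,\gamma .$$

**Theorem 2.2.** *For all $d,n\ge1$ and $\gamma,p>0$, every algorithm satisfies*

$$\mathbf E\log\int_\Omega\|x-\hat X\|^pL_n(x)\,dx\ \ge\ -p\log(2e)-4\sqrt{(d+p)\gamma n}, \tag{3}$$

*and consequently*

$$\mathcal E_p(n)\ \ge\ (2e)^{-p}\exp\Bigl(-R_n-4\sqrt{(d+p)\gamma n}\Bigr). \tag{4}$$

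*Proof sketch.* Consider the first $\sqrt{\gamma n}$ scales around the target. By Lemma 2.1, a typical one receives only $O(\sqrt{\gamma n})$ units of evidence. Its posterior mass is then at least about $e^{-O(\sqrt{\gamma n})}/M_n$, which is exponentially small only if $M_n$ is exponentially large. ∎

## 3 The Limits of Exponential Convergence

### 3.1 Convergence Analysis

Noiseless bisection achieves $\mathcal E_p(n)=O(2^{-np/d})$. No fixed finite $\gamma$ comes close to this exponent.

**Theorem 3.1.** *Let $d\ge1$ and $p>0$.*

*(a) For every $\gamma>0$, every algorithm satisfies*

$$\mathcal E_p(n)\ge c_{d,p}\;2^{-np/(d+p)}\exp\Bigl(-4p\sqrt{\gamma n/(d+p)}\Bigr).$$

*(b) For $\gamma\ge\gamma_0(d,p)$, Algorithm 1 satisfies*

$$\sup_{x\in\Omega}\mathbf E_x\|\hat X-x\|^p\le C_{d,p}\,\gamma^{p/2}\;2^{-n\left(\frac p{d+p}-\frac{C_{d,p}}{\log\gamma}\right)} .$$

The optimal exponent is thus discontinuous at $\gamma=\infty$. By (a), it stays at most $p/(d+p)$ even if $\gamma$ grows with the budget, as long as $\gamma=o(n)$.

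Algorithm 1 uses the parameters

$$k=\lfloor\tfrac12\log_2\gamma\rfloor,\quad B=2^{pk},\quad \theta_0=2^{p/(d+p)},\quad A=2\cdot16^d\sum_{j\ge1}\Bigl(\frac{\theta_0}2\Bigr)^{2dj},\quad m=\Bigl\lceil\frac{\log_2(AB)}{2d}\Bigr\rceil .$$

It keeps a stack of centers $c_0,\dots,c_h$, where level $j$ has radius $s_j=2^{-kj-1}$. A *fence of width $w$* at $(c,s)$ consists of the $2d$ queries $(c,\,c\pm2ws\,\mathbf e_j)$, $j\le d$. It *passes* if the oracle picks $c$ every time.

> **Algorithm 1: Fence and bisect.** Start with the center $c_0$ of $\Omega$ on the stack. Repeat the following round, with $(c,s)=(c_h,s_h)$.
>
> 1. Run one fence of width 2, then $m$ fences of width 4. After the first fence that fails, pop the stack (unless $h=0$) and end the round.
> 2. If all fences pass, locate each coordinate of $x-c$ by $k+3$ bisection steps, starting from $[-4s,4s]$. The query for coordinate $j$ and midpoint $t$ is $(c+(t+s)\mathbf e_j,\ c+(t-s)\mathbf e_j)$. Push the center of the resulting cell.
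>
> Return the center that was on top at the start of the round containing the $n$-th query.

A full round spends about $dk$ queries on information and $pk$ queries on redundancy. The fences yield a full bit of evidence per query against every distant target.

**Lemma 3.2.** *If $\gamma\ge72d^3$ and $\|x-c\|_\infty>6s$, a fence of width 4 passes with probability at most $4^{-d}$.*

*Proof sketch for Theorem 3.1.* Part (a) combines (1), (2) and (4). For (b), we use a potential that rewards the levels that contain the target and penalizes the others. Once multiplied by an exponential in the number of queries, it is a supermartingale. ∎

### 3.2 Balanced and Information-Maximizing Queries

Call an algorithm *balanced* if $\beta_i=0$ almost surely for all $i$. Its answers are always equiprobable under the current posterior, so $R_n=0$.

**Theorem 3.3.** *Fix any $d,\gamma,p$. The infimum of $\mathcal E_p(n)$ over balanced algorithms is $e^{-\Theta(\sqrt n)}$.*

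A related effect appears when the algorithm is designed to learn as much as possible. Let $I_n^*$ be the supremum of $I_n$ over all algorithms, and let

$$\eta(d,\gamma)=1-\liminf_{n\to\infty}\frac{I_n^*}{n\log2}.$$

**Corollary 3.4.** *Any sequence of algorithms with $I_n\ge I_n^*-o(n)$ has $\mathcal E_p(n)\ge2^{-\eta(d,\gamma)n-o(n)}$ for every $p>0$. Moreover, $\eta(d,\gamma)\to0$ as $\gamma\to\infty$.*

As the oracle improves, the best exponent tends to $p/(d+p)$, while that of the most informative algorithms tends to zero.

### 3.3 The Cost of Confidence

Now let the algorithm decide when to stop. Let $N^*(\varepsilon,\delta)$ be the least worst-case expected number of queries, subject to $\mathbf P_x[\|\hat X-x\|>\varepsilon]\le\delta$ for all $x\in\Omega$.

**Theorem 3.5.** *For all $d,\gamma$ and $0<\varepsilon,\delta<1/4$,*

$$\frac{\log(1/(4\delta))}{\log2+7\gamma/\log(1/(2\varepsilon))}\ \le\ N^*(\varepsilon,\delta)\ \le\ \log_2\frac1\delta+C_{d,\gamma}\log^2\frac{\log(1/\delta)}\varepsilon .$$

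If $\delta\to0$ and then $\varepsilon\to0$, both bounds are asymptotic to $\log_2(1/\delta)$. In this limit, a nearly perfect oracle and a nearly random one pay the same price for confidence.

## 4 $\gamma$-CKLSearch in the Dense Case

Let $\mu$ and $\Sigma$ be the posterior mean and covariance. Let $\lambda$ be the largest eigenvalue of $\Sigma$, with a unit eigenvector $v$ chosen by any fixed rule. For a parameter $r>0$, $\gamma$-CKLSearch [1] forms the pair

$$a=\mu+r\sqrt\lambda\,v,\qquad b=\mu-r\sqrt\lambda\,v, \tag{5}$$

and rounds it to unused database items. We study the dense case, in which the posterior on $\Omega$ is exact and the pair (5) is itself the query.

**Theorem 4.1.** *Suppose that $(\gamma-2)^2<4+r^2/d$ and that queries are chosen by (5). Then the following hold for any estimator $\hat X$.*

*(a) For every $p>0$, $\ \mathcal E_p(n)\ge e^{-C\sqrt n}$.*

*(b) For every $\alpha>0$, $\ \mathbf P[\|\hat X-X\|\le e^{-\alpha n}]=O(n^{-1/4})$.*

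*(c) If $d\ge3$, then $\sum_{i=0}^{n-1}\mathcal E_2(i)\ge c\log n$. In particular, $\mathcal E_2(n)$ is not $o(1/n)$.*

The hypothesis holds for all $r$ and $d$ when $\gamma\le4$. This includes the original CKL oracle and the values $d=5$, $\gamma=3$, $r=2$ used in [1]. For larger $\gamma$, it holds once $r\ge\gamma\sqrt d$.

Part (b) shows that the failure is typical and is not caused by rare events. Part (c) should be compared with repeating $d$ fixed queries, which already gives $\mathcal E_2(n)=O(1/n)$ (Appendix C). The theorem is asymptotic, and it does not conflict with the experiment on 513 items in [1].

The proof follows the unnormalized variance $V_n=\int_\Omega\|x-\mu_n\|^2L_n(x)\,dx$. For the $i$-th query, write

$$z=\frac{x-\mu}{\sqrt\lambda},\qquad z_1=\langle z,v\rangle,\qquad u_i=\int z_1g_i\,\pi_{i-1}.$$

**Lemma 4.2.** *Under the hypothesis of Theorem 4.1, there is $\kappa=\kappa(d,\gamma,r)>0$ such that*

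$$\mathbf E[\log V_i-\log V_{i-1}\mid\mathcal F_{i-1}]\le-\kappa(\beta_i^2+u_i^2).$$

*Proof sketch for Theorem 4.1.* By Lemma 4.2, any bias or information lowers $\log V_n$ on average. By (3), $\mathbf E\log V_n$ can fall by only $O(\sqrt n)$. For (c), we replace (3) by a bound that uses the small size of the queries. ∎

## 5 Conclusion

Scale invariance lets an algorithm zoom in indefinitely, but it also hides earlier mistakes. For the expected distance, detecting these mistakes costs at least one extra dimension, and exactly one in the limit $\gamma\to\infty$. Balanced queries, and rule (5) in the stated range, lose exponential convergence altogether.

We have not determined the optimal exponent for a fixed $\gamma$, or the behavior of (5) outside that range. Corollary 3.4 concerns the total information, and the corresponding question for greedy one-step information gain remains open.

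## A Full proofs for the redundancy inequality

**Proof of (2).** For $s>0$ and a suitable $c_{d,p}$, the function $f(x)=c_{d,p}\,s^{-d}\exp(-\|x-\hat X\|^p/s^p)$ is a probability density on $\mathbb R^d$. Relative entropy is nonnegative, so

$$I_n\ge\mathbf E\log f(X)=\log c_{d,p}-d\log s-\mathcal E_p(n)/s^p .$$

Take $s^p=\mathcal E_p(n)$. ∎

**Proof of Lemma 2.1.** Since $1+Y\tanh y=e^{Yy}/\cosh y$, we have $J(x,x')=F(\ell(x'))$, where

$$F(s)=g(x)\,\frac{\gamma s}2-\log\cosh\frac{\gamma s}2 .$$

Here $F(0)=0$ and $F'(s)=\frac\gamma2\bigl(g(x)-\tanh\frac{\gamma s}2\bigr)$. Hence $F$ is $\gamma$-Lipschitz, and it is nonnegative between $0$ and $\ell(x)$. This includes the cases $\ell(x)=\pm\infty$.

For $c\in\{a,b\}$, let $m_c(t)$ be the larger of $\|x-c\|$ and $t\|w\|$. Let $q_c(t)\in[0,1]$ be the smaller divided by the larger. The triangle inequality places $\|x+tw-c\|/m_c(t)$ in $[1-q_c(t),1+q_c(t)]$. Therefore

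$$\Bigl|\ell(x+tw)-\log\frac{m_b(t)}{m_a(t)}\Bigr|\le-\log(1-q_a(t))-\log(1-q_b(t)). \tag{6}$$

The map $y\mapsto\max(y,\log(t\|w\|))$ is nondecreasing and 1-Lipschitz. So $\log(m_b/m_a)$ lies between $0$ and $\ell(x)$, where $F\ge0$. It follows that $J^-(x,x+tw)$ is at most $\gamma$ times the right side of (6). Finally,

$$\int_0^\infty-\log(1-q_c(t))\,\frac{dt}t\le2\int_0^1-\log(1-q)\,\frac{dq}q=\frac{\pi^2}3 .\qquad∎$$

**Proof of Theorem 2.2.** Let $Z=\int_\Omega\|x-\hat X\|^pL_n(x)\,dx$. Let $U$ be uniform on $\Omega$ and independent of everything else. For $0<t\le1$, put $X_t=X+t(U-X)$.

Given $X$ and $\mathcal F_n$, the point $X_t$ is uniform on a cube of side $t$ inside $\Omega$. Restrict the integral $Z$ to this cube and apply Jensen's inequality in $U$:

$$\mathbf E\log Z\ge d\log t+p\,\mathbf E\log\|X_t-\hat X\|+\mathbf E\log L_n(X_t). \tag{7}$$

All the logarithms are bounded above, so these expectations are well defined. Keeping only the first coordinate gives

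$$\mathbf E\log\|X_t-\hat X\|\ge\log t+\min_{c\in\mathbb R}\int_0^1\log|y-c|\,dy=\log t-\log(2e). \tag{8}$$

Condition the $i$-th factor of $L_n$ on $X$, $U$ and $\mathcal F_{i-1}$. With $J_i$ the function $J$ of the $i$-th query, this gives

$$\mathbf E\log L_n(X_t)=\sum_{i\le n}\mathbf EJ_i(X,X_t)\ge-\sum_{i\le n}\mathbf EJ_i^-(X,X_t).$$

For $h>0$, average (7) over $t\in[e^{-h},1]$ with the probability measure $dt/(ht)$. Lemma 2.1 with $w=U-X$ yields

$$\mathbf E\log Z\ge-p\log(2e)-\frac{(d+p)h}2-\frac{2\pi^2\gamma n}{3h}.$$

At the best $h$, the last two terms sum to $-\frac{2\pi}{\sqrt3}\sqrt{(d+p)\gamma n}$. Since $2\pi/\sqrt3<4$, this proves (3).

Finally, $\mathcal E_p(n)=\mathbf E[Z/M_n]$. Jensen's inequality gives $\log\mathcal E_p(n)\ge\mathbf E\log Z-R_n$, and (4) follows. ∎

## B Full proofs for the limits of exponential convergence

**Proof of Lemma 3.2.** By translation and scaling, take $c=0$ and $s=1$. Let $\rho=\|x\|$ and $D=\|x\|_\infty>6$. If $x$ is one of the query points $b=\pm8\mathbf e_j$, the fence fails surely, so assume that it is not.

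The log-odds of picking $0$ against $b=\pm8\mathbf e_j$ are

$$y_b=\frac\gamma2\log\frac{\rho^2+64\mp16x_j}{\rho^2}\le\frac{\gamma(32\mp8x_j)}{\rho^2}.$$

Put $t=8\gamma/(3\sqrt d\,\rho)$. Since $32-8D\le-8D/3$ and $D\ge\rho/\sqrt d$,

$$\min_by_b\le-t,\qquad\sum_by_b\le\frac{64d\gamma}{\rho^2}=\frac{9d^2t^2}\gamma .$$

The fence passes with probability $P=\prod_be^{y_b/2}/(2\cosh(y_b/2))$.

If $t>2d$, the smallest factor alone gives $P\le e^{-t}\le4^{-d}$.

If $t\le2d$, we use $\log\cosh y\ge y^2/(2+2y)$ for $y\ge0$, which follows by integrating $\tanh y\ge y/(1+y)$. It gives $\log\cosh(t/2)\ge t^2/(16d)$. Hence

$$\log(4^dP)\le\frac{9d^2t^2}{2\gamma}-\frac{t^2}{16d}\le0 .\qquad∎$$

**Proof of Theorem 3.1.** (a) By (1), (2) and (4),

$$n\log2\ge I_n+R_n\ge\frac{d+p}p\log\frac1{\mathcal E_p(n)}-4\sqrt{(d+p)\gamma n}-C_{d,p}.$$

Rearranging gives the claim.

(b) A full round has $T=2d(m+1)+d(k+3)$ queries, so $(d+p)k\le T\le(d+p)k+C_{d,p}$. Put

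$$\theta=(B/2)^{1/T},\qquad \delta=T\exp\bigl(-\sqrt\gamma/(196d)\bigr).$$

The constant $A$ depends only on $d$ and $p$, and $A\ge2\theta_0^{2d}$. Also $B\le\gamma^{p/2}$. We may therefore choose $\gamma_0\ge72d^3$ so that $B\ge A$ and $\delta B^2\le1$ for all $\gamma\ge\gamma_0$. Then $1\le\theta\le\theta_0$.

Fix the target $x$. Borrowing the colors of [1], call level $j$ *green* if $\|x-c_j\|_\infty\le s_j$, and *red* otherwise. Level 0 is green. Let $G$ be the number of green levels among $1,\dots,h$, and set

$$\Phi=B^{-G}A^{h-G}.$$

The deepest green level $j$ satisfies $j\ge G$. Moreover, $\|x-c_h\|_\infty\le s_j+4\sum_{i\ge j}s_i\le9s_j$. Thus

$$\|x-c_h\|^p\le(5\sqrt d)^p\,\Phi. \tag{9}$$

Suppose that a round takes $\tau$ queries and changes $\Phi$ to $\Phi'$. We always have $1/B\le\Phi'/\Phi\le B$. We claim that, conditionally on the past,

$$\mathbf E_x[\theta^\tau\Phi'/\Phi]\le1. \tag{10}$$

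Let $D=\|x-c\|_\infty/s$ at the start of the round.

**Case 1, $D\le6$.** Let $\Delta=2^{-k-1}s$. Call an answer a *clear mistake* if the oracle picks the farther point although $x$ is at distance at least $\Delta$ from the bisector.

Every query of the round has $\|a-b\|\ge2s$, and both of its points are within $14\sqrt d\,s$ of $x$. At distance at least $\Delta$ from the bisector, the two squared distances differ by at least $4s\Delta$. Therefore

$$\gamma|\ell(x)|\ge\frac\gamma2\cdot\frac{4s\Delta}{196ds^2}\ge\frac{\sqrt\gamma}{196d}.$$

The oracle errs with probability at most $e^{-\gamma|\ell(x)|}$, so the round contains a clear mistake with probability at most $\delta$. This event contributes at most $\delta\theta^TB=\delta B^2/2\le1/2$ to (10).

Suppose that there is no clear mistake. There are two possibilities.

- The first fence fails. Then $D>1$, so a red level is popped after $2d$ queries. Hence $\theta^\tau\Phi'/\Phi=\theta^{2d}/A\le1/2$.
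- The first fence passes. Then $D\le3$, so all the fences of width 4 pass. By induction, each coordinate of $x-c$ stays within $\Delta$ of its bisection interval. The final intervals have half-length $\Delta$, and $2\Delta=s_{h+1}$, so the new level is green. Hence $\theta^\tau\Phi'/\Phi=\theta^T/B=1/2$.

This proves (10) in Case 1.

**Case 2, $D>6$.** The top level is red, so $h>0$. By Lemma 3.2, the $j$-th fence of the round is reached with probability at most $4^{-d(j-2)}$. Outcomes that end in a pop contribute at most

$$\frac1A\sum_{j\ge1}4^{-d(j-2)}\theta_0^{2dj}=\frac12 .$$

A push has probability at most $4^{-dm}\le1/(AB)$, and it has $\theta^\tau\Phi'/\Phi\le\theta^TA=AB/2$. It therefore contributes at most $1/2$. This proves (10).

Let $t_j$ and $\Phi_j$ be the query count and the potential after $j$ rounds. By (10), $\theta^{t_j}\Phi_j$ is a supermartingale that starts at 1. Let $N\le n$ be the first round with $t_N\ge n$, which we complete for the purpose of the analysis. Optional stopping gives $\mathbf E_x\Phi_N\le\theta^{-n}$. Since $\Phi_{N-1}\le B\Phi_N$, (9) yields

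$$\mathbf E_x\|\hat X-x\|^p\le(5\sqrt d)^pB\,\theta^{-n}.$$

To conclude, note that $B\le\gamma^{p/2}$ and $\log_2\theta=(pk-1)/T\ge p/(d+p)-C_{d,p}/k$. ∎

**Proof of Theorem 3.3.** The lower bound is (4) with $R_n=0$.

For the upper bound, consider the query $((t+K)\mathbf e_j,(t-K)\mathbf e_j)$. It satisfies

$$\tanh\ell(z)=\frac{2K(z_j-t)}{K^2+\|z-t\mathbf e_j\|^2}. \tag{11}$$

So $Kg(z)/\gamma\to z_j-t$ as $K\to\infty$, uniformly over $z\in[-1,1]^d$ and $t\in[-2,2]$. Fix $K$ for which the difference is at most $1/4$, and put $\xi=3\gamma/(4K)$.

On $[-1,1]^d$ we then have $g\ge\xi$ when $t=-2$, and $g\le-\xi$ when $t=2$. In particular $\xi\le1$. Suppose that the posterior has mass at most $\xi/2$ outside this cube. Then the bias is nonnegative at $t=-2$ and nonpositive at $t=2$. By continuity, it vanishes for some $t\in[-2,2]$.

We first define an auxiliary algorithm with $m$ phases. It maintains a cube, initially $\Omega$. In each phase, it uses coordinates in which this cube is $[-1,1]^d$ and does the following.

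1. For each $j\le d$, it asks $m$ queries of the above form. Each uses the smallest $t\in[-2,2]$ with zero bias, or $t=0$ if there is none.
2. It sets $\hat z_j$ to the average of $t+KY/\gamma$ over these queries.
3. It replaces the cube by $\hat z+[-\frac12,\frac12]^d$.

Its output is the center of the last cube.

Fix a target $z$ in the current cube. Each averaged term has conditional mean within $1/4$ of $z_j$ and conditional range $2K/\gamma$. By the Azuma–Hoeffding inequality, $|\hat z_j-z_j|>1/2$ has probability at most $2\exp(-m\gamma^2/(32K^2))$. Hence, for every target $x\in\Omega$,

$$\mathbf P_x[x\text{ is outside some cube}]\le q_m:=2dm\exp\bigl(-m\gamma^2/(32K^2)\bigr). \tag{12}$$

Off this event, the error is at most $\sqrt d\,2^{-m}$.

Take $m=\lfloor\sqrt{n/d}\rfloor$. Before each query, the expected posterior mass outside the current cube is at most $q_m$. By Markov's inequality and a union bound, the auxiliary algorithm ever asks a biased query with probability at most $2nq_m/\xi$.

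The balanced algorithm follows the auxiliary one until that algorithm finishes or is about to ask a biased query. It spends any remaining budget on queries of zero bias, which exist because we can slide a bisector across $\Omega$. It returns the auxiliary output if there is one, and any point of $\Omega$ otherwise. Then

$$\mathcal E_p(n)\le d^{p/2}\bigl(2^{-pm}+q_m+2nq_m/\xi\bigr)\le Ce^{-c\sqrt n}.\qquad∎$$

**Proof of Corollary 3.4.** By (1), $R_n\le\eta(d,\gamma)\,n\log2+o(n)$. The first claim follows from (4).

For the second claim, fix $q>0$ and apply (2) and Theorem 3.1(b) with $q$ in place of $p$. For large $\gamma$ they give

$$\eta(d,\gamma)\le\frac q{d+q}+\frac{C_{d,q}}{\log\gamma}.$$

Let $\gamma\to\infty$ and then $q\to0$. ∎

**Proof of Theorem 3.5.** *Lower bound.* Let $N$ be the number of queries. Compare the laws $P_0$ and $P_t$ of the transcript under the targets $0$ and $t\mathbf e_1$, for $2\varepsilon<t\le1$. The Bretagnolle–Huber inequality [11] states that every event $E$ satisfies

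$$P_0(E^c)+P_t(E)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_t)}.$$

Take $E=\{\|\hat X\|\le\varepsilon\}$, for which the left side is at most $2\delta$. With the chain rule for relative entropy, we obtain

$$\log\frac1{4\delta}\le\mathbf E_0\sum_{i\le N}\bigl(J_i(0,0)-J_i(0,t\mathbf e_1)\bigr)\le\mathbf E_0\sum_{i\le N}\bigl(\log2+J_i^-(0,t\mathbf e_1)\bigr).$$

Average over $t$ with the probability measure $dt/(t\log(1/(2\varepsilon)))$. Lemma 2.1 and $2\pi^2/3<7$ give the claim.

*Upper bound.* Let $\nu=\lceil\log_2(1/\delta)\rceil$ and $S=\max\{\gamma\nu,\ 1+(4\nu^2)^{1/\gamma}\}$. We repeat independent attempts, each with two steps.

1. Use the auxiliary algorithm to find a point $c$ with $\mathbf P_x[\|c-x\|>\varepsilon/S^2]\le1/(4\nu)$. By (12), this takes at most $C_{d,\gamma}\log^2(\nu/\varepsilon)$ queries.
2. Ask $(c,\,c+(\varepsilon/S)\mathbf e_1)$ exactly $\nu$ times. If every answer is $c$, stop and return $c$.

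If $\|c-x\|\le\varepsilon/S^2$, each answer in step 2 differs from $c$ with probability at most $(S-1)^{-\gamma}\le1/(4\nu^2)$. So an attempt stops with probability at least $1-1/(2\nu)$. The expected number of attempts is at most $1+1/\nu\le2$.

If $\|c-x\|>\varepsilon$, then $\ell(x)\le1/S$. Step 2 then accepts with probability at most $2^{-\nu}(1+\gamma/(2S))^\nu\le2\delta$. So one attempt returns a wrong point with probability at most $2\delta/(4\nu)\le\delta/2$, and the total error probability is at most $\delta$.

The expected cost is at most $(1+1/\nu)\bigl(\nu+C_{d,\gamma}\log^2(\nu/\varepsilon)\bigr)$, which has the stated form. ∎

## C Full proofs for $\gamma$-CKLSearch

**Proof of Lemma 4.2.** Drop the index $i$, and write $\pi(f)=\int f\pi_{i-1}$. Then $\pi(z)=0$, $\beta=\pi(g)$ and $u=\pi(z_1g)$. Also put

$$w=\pi(\|z\|^2g),\qquad \tau=\pi(\|z\|^2)\in[1,d].$$

For the query (5),

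$$\tanh\ell=\frac{2rz_1}{\|z\|^2+r^2}. \tag{13}$$

So $z_1g\ge0$, and almost everywhere

$$(\|z\|^2+r^2)g-\gamma rz_1=2rz_1g\Bigl(\coth\ell-\frac\gamma2\coth\frac{\gamma\ell}2\Bigr).$$

For $y>0$, the derivative of $y\coth y$ is $(\sinh y\cosh y-y)/\sinh^2y$. It lies in $[0,1]$, because $\sinh2y\ge2y$ and $1-e^{-2y}\le2y$. Comparing the values of $y\coth y$ at $|\ell|$ and $\gamma|\ell|/2$ shows that the large bracket has absolute value at most $|\gamma/2-1|$. Integrating against $\pi$ gives

$$|w+r^2\beta|\le r|\gamma-2|\,u. \tag{14}$$

The new unnormalized variance is

$$V_i=M_{i-1}\lambda\Bigl(\tau+Yw-\frac{\|\pi(zg)\|^2}{1+Y\beta}\Bigr),$$

while $V_{i-1}=M_{i-1}\lambda\tau$ and $\|\pi(zg)\|\ge u$. Let $W=w/\tau\in(-1,1)$. By concavity of the logarithm,

$$\log\frac{V_i}{V_{i-1}}\le\log(1+YW)-\frac{u^2}{\tau(1+Y\beta)(1+YW)} .$$

The answers $Y=\pm1$ have probabilities $(1\pm\beta)/2$, and $\log(1+y)\le y-y^2/4$ on $(-1,1]$. The conditional expectation of the left side is therefore at most

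$$\beta W-\frac{W^2}4-\frac{u^2}{\tau(1-W^2)}\le-\frac1\tau\Bigl(u^2+\frac{w^2}{4d}-\beta w\Bigr).$$

By (14), the last bracket is at least

$$u^2-\frac{|\gamma-2|}r\,u|w|+\Bigl(\frac1{r^2}+\frac1{4d}\Bigr)w^2 .$$

This quadratic form in $(u,|w|)$ is positive definite exactly when $(\gamma-2)^2<4+r^2/d$. By (14), $\beta^2\le C(u^2+w^2)$. Since $\tau\le d$, the lemma follows. ∎

**Proof of Theorem 4.1.** Let $D_n=\sum_{i\le n}\mathbf E(\beta_i^2+u_i^2)$. Lemma 4.2 and (1) give

$$\mathbf E\log V_n\le\log V_0-\kappa D_n,\qquad R_n\le D_n. \tag{15}$$

Apply (3) with $p=2$ and $\hat X=\mu_n$. Together with (15), it gives $D_n\le C\sqrt n$.

(a) Insert $R_n\le C\sqrt n$ into (4).

(b) By concavity of $\tanh$ on $[0,\infty)$ and by (13),

$$|g|\le\max(1,\gamma/2)\tanh|\ell|\le\max(2,\gamma)\,|z_1|/r .$$

So $\int g_i^2\pi_{i-1}\le Cu_i$. By the Cauchy–Schwarz inequality,

$$I_n=\mathbf E\log L_n(X)-R_n\le\sum_{i\le n}\mathbf E\,g_i(X)^2\le C\sqrt{nD_n}\le Cn^{3/4}.$$

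The event $E=\{\|\hat X-X\|\le\varepsilon\}$ has probability at most $(2\varepsilon)^d$ under the product of the marginals of $X$ and $\hat X$. For $\varepsilon<1/2$, data processing therefore gives

$$I_n\ge\mathbf P[E]\,d\log\frac1{2\varepsilon}-\log2 .$$

Take $\varepsilon=e^{-\alpha n}$.

(c) The posterior mean minimizes the squared error. It is thus enough to bound $S_n=\sum_{i<n}m_i$, where $m_i=\mathbf E\operatorname{tr}\Sigma_i=\mathbf E[V_i/M_i]$.

Jensen's inequality on $\Omega$ and the computation in (8) give

$$\log V_n\ge-2\log(2e)+\sum_{i\le n}\int_\Omega\log\bigl(1+Y_ig_i(x)\bigr)\,dx .$$

For almost every fixed $x$, the bound $\log\cosh y\le y^2/2$ and the AM–GM inequality give

$$\mathbf E\bigl[\log(1+Y_ig_i(x))\mid\mathcal F_{i-1}\bigr]=\beta_i\frac{\gamma\ell_i(x)}2-\log\cosh\frac{\gamma\ell_i(x)}2\ge-\frac\kappa2\beta_i^2-C\ell_i(x)^2 .$$

Next, $|\ell(x)|\le\|a-b\|/\min(\|x-a\|,\|x-b\|)$. For $d\ge3$, the integral $\int_\Omega\|x-a\|^{-2}dx$ is bounded uniformly in $a$. Since $\|a-b\|^2=4r^2\lambda$, we obtain $\int_\Omega\ell_i^2\le C\operatorname{tr}\Sigma_{i-1}$. Altogether,

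$$\mathbf E\log V_n\ge-\frac\kappa2D_n-C(1+S_n).$$

Comparison with (15) gives $D_n\le C(1+S_n)$. Hence there is a constant $C_1$ such that, for all $n\ge0$,

$$\log m_n\ge\mathbf E\log V_n-R_n\ge-C_1(1+S_n).$$

It follows that

$$e^{C_1S_{n+1}}\ge e^{C_1S_n}(1+C_1m_n)\ge e^{C_1S_n}+C_1e^{-C_1}.$$

Thus $S_n\ge C_1^{-1}\log(1+C_1e^{-C_1}n)\ge c\log n$. ∎

**A non-adaptive design.** Take the $d$ queries $(K\mathbf e_j,-K\mathbf e_j)$, and let $\Psi(x)$ be the vector of their values $Kg(x)/\gamma$. By (11), $\Psi$ tends to the identity in $C^1(\Omega)$ as $K\to\infty$. For a large fixed $K$, we therefore have $\|\Psi(x)-\Psi(x')\|\ge\|x-x'\|/2$ on $\Omega$.

Repeat each query $\lfloor n/d\rfloor$ times. The rescaled empirical means $\hat\Psi$ satisfy $\mathbf E_x\|\hat\Psi-\Psi(x)\|^2=O(1/n)$. A minimizer $\hat X$ of $\|\Psi(\cdot)-\hat\Psi\|$ over $\Omega$ obeys $\|\hat X-x\|\le4\|\hat\Psi-\Psi(x)\|$. Hence $\mathcal E_2(n)=O(1/n)$.
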